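\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{vc}{Half-space theorem}

\newcommand{\Zt}{\tilde Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}

\title{\bf A simple proof of the limit theorem for\\ quantile regression on inactivity time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile regression on inactivity time describes how covariates affect the time lost to an event that occurs before a fixed date. Balmert, Li, Peng and Jeong estimate its coefficients under right censoring with Kaplan--Meier weights, and show that the estimator is strongly consistent and converges weakly to a Gaussian process. Their proof relies on the large-sample theory of the Kaplan--Meier estimator. In this paper we give a proof that uses none of that theory. Its main point is that the vector of estimated weights stays at a bounded Euclidean distance from the vector of true weights, in the sense of moments, however large the sample. Every uniform estimate then reduces, by the Cauchy--Schwarz inequality, to the case of known weights. The bound follows from Efron's redistribution rule and Gronwall's inequality, and the same calculation gives the influence function. Tied censoring times, unbounded covariates and a risk set that empties before the fixed date need no separate treatment.
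\end{abstract}

\section{Introduction}

Censored event times are usually summarized by hazard rates, survival probabilities or residual life. The inactivity time looks backward instead: for a subject whose event occurs at a time $T$ before a fixed time $t_0$, it is the time lost, $t_0-T$. Balmert and Jeong (2017) studied its quantiles nonparametrically. Balmert, Li, Peng and Jeong (2020), hereafter BLPJ, proposed a log-linear regression model for these quantiles, fitted by inverse probability of censoring weighting. Related estimators had been considered for median regression (Bang and Tsiatis, 2002; Zhou, 2006) and for competing risks (Peng and Fine, 2009). The main theorem of BLPJ asserts strong consistency of the estimator, and weak convergence of the estimating function and of the estimator as processes in the quantile level.

The difficulty is that each weight involves the Kaplan--Meier estimator $\hat G$ of the censoring distribution, and hence the whole sample. BLPJ deal with this in five steps. They use an almost sure rate for $\hat G$ (Cs\"org\H{o} and Horv\'ath, 1983), a uniform expansion of $\hat G$ into independent terms (Pepe, 1991), the Donsker property of those terms (Peng and Fine, 2009), a uniform projection of the resulting double sum, and an asymptotic linearity argument (Peng and Huang, 2008). One could instead quote limit theorems for Kaplan--Meier integrals (Stute, 1993, 1996; S\'anchez Sellero {\it et al.}, 2005), but the difficulty then lies in their proofs. The shortest direct treatment we know is the martingale argument of Bang and Tsiatis (2000), written out for one general integrand by Goldberg (2019). It needs uniform consistency of $\hat G$ and the integral representation of Gill (1980). It also leaves a stochastic integral whose integrand is not predictable, which here would have to be controlled uniformly in the parameters.

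We never approximate the function $\hat G$. We compare the $n$ estimated weights $\hat W_i$ with the true weights $W_i$ directly, and show that $\sum_i(\hat W_i-W_i)^2$ has a second moment bounded uniformly in $n$. This one bound supplies both the almost sure convergence and the equicontinuity. An expansion is then needed for only one integrand at a time, and it comes from the same calculation. Apart from elementary probability, the proof quotes only the textbook uniform limit theorems for half-spaces and the usual criterion for weak convergence, which are the standard tools when there is no censoring.

Several ingredients are borrowed. The redistribution rule is due to Efron (1967); Strawderman and Baer (2023) discuss its relation to inverse probability weights, including ties. Identity \eqref{eq:RR} is due to Robins and Rotnitzky (1992). Holding the complete data fixed while the censoring unfolds is the viewpoint of Bang and Tsiatis (2000), and Dynkin's formula with Gronwall's inequality is the usual way to bound moments of a jump process. Lemma~\ref{lem:ball} is the monotonicity argument of Jure\v{c}kov\'a (1977), known in its convex form from Pollard (1991) and Hjort and Pollard (1993), and for processes from Kato (2009). Individual Kaplan--Meier weights have been compared with the true ones before, for example by Lopez (2008). Our contribution is the pair of inequalities in Lemma~\ref{lem:weights}, which we have not seen elsewhere, and their use in place of Kaplan--Meier asymptotics.

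Section 2 sets up the model. Section 3 states the theorem and the weight bounds, and Section 4 concludes. The proofs are in Appendices A--C.

\section{Quantile Inactivity Time Function}

Let $(T_i,Z_i,C_i)$ be independent copies of $(T,Z,C)$, where $T\ge0$ is an event time, $Z\in\mathbb R^{p+1}$ is a covariate vector, and $C\ge0$ is a censoring time. As in BLPJ, $C$ is independent of $(T,Z)$. We observe $Z_i$, $Y_i=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$. The function $G(t)=P(C\ge t)$ is estimated by
\[
\hat G(t)=\prod_{u<t}\left(1-\frac{\#\{j:Y_j=u,\ \Delta_j=0\}}{\#\{j:Y_j\ge u\}}\right),
\]
where $u$ runs over the observed censoring times. The true and estimated weights are
\[
W_i=\Delta_i/G(Y_i),\qquad \hat W_i=\Delta_i/\hat G(Y_i).
\]

Fix $t_0>0$ and any set $\cI\subset(0,1)$ of quantile levels. Put $X=\log(t_0-T)$ if $T<t_0$, and $X=0$ otherwise. The model is
\begin{equation}\label{eq:model}
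P(X\le Z'\beta_\lambda\mid T<t_0,\ Z)=\lambda,\qquad\lambda\in\cI,
\end{equation}
where $\beta_\lambda$ is the vector that BLPJ call $\beta^0_{\lambda|t_0}$. Since $T$ will have a density, we need not distinguish $T<t_0$ from $T\le t_0$. We write $|\cdot|$ for the Euclidean norm, and use outer probability where measurability is in doubt.

\section{Estimation and Inference}

Let $\Zt=Z\,I(T<t_0)$, $I_b=I(X\le Z'b)$ and $f_{b,\lambda}(T,Z)=\Zt(I_b-\lambda)$. The estimating function and its population version are
\[
Q_n(b,\lambda)=n^{-1/2}\sum_{i=1}^n\hat W_i\,f_{b,\lambda}(T_i,Z_i),\qquad
\mu(b,\lambda)=E\{W_1f_{b,\lambda}(T_1,Z_1)\}.
\]
With $\rho_\lambda(u)=u\{\lambda-I(u<0)\}$, the vector $Q_n(b,\lambda)$ is a subgradient at $b$ of the convex loss
\[
L_n(b,\lambda)=n^{-1/2}\sum_{i=1}^n\hat W_i\,I(T_i<t_0)\,\rho_\lambda(X_i-Z_i'b).
\]
BLPJ define their estimator by $Q_n\approx0$ and compute it by minimizing $L_n$. We cover both descriptions: $\hat\beta_\lambda$ is any minimizer of $L_n(\cdot,\lambda)$, or any point with $|Q_n(\hat\beta_\lambda,\lambda)|\le\epsilon_n$, where $\epsilon_n\ge0$ does not depend on $\lambda$ and tends to zero almost surely.

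Let $\Lambda^G(du)=P(C\in du)/G(u)$, $r(u)=P(Y_1>u)$, and
\[
M_i^G(t)=I(Y_i\le t,\Delta_i=0)-\int_{[0,t]}I(Y_i\ge u)\,\Lambda^G(du),\qquad
IF_i(t)=-G(t)\int_{[0,t)}\frac{dM_i^G(u)}{r(u)}.
\]
For a function $f$ of $(T,Z)$, write $f_i=f(T_i,Z_i)$ and
\[
\eta_i(f)=-E_j\{IF_i(Y_j)\,W_jf_j/G(Y_j)\},
\]
where $E_j$ averages over an independent subject $j$. With $f=f_{\beta_\lambda,\lambda}$, put $\zeta_i(\lambda)=W_if_i+\eta_i(f)$. The two terms are the $\zeta_{1i}(\lambda)$ and $\zeta_{2i}(\lambda)$ of BLPJ.

\begin{theorem}\label{thm:main}
Assume model \eqref{eq:model} and the following conditions.
\begin{itemize}
\item[(i)] There is $\tau>0$ with $P(C=\tau)>0$ and $P(C>\tau)=0$.
\item[(ii)] The conditional density of $T$ given $Z$ is bounded by a constant $K$.
\item[(iii)] $P(\tau<T\le t_0)=0$ and $E|\Zt|^2<\infty$.
\item[(iv)] $\mu(\cdot,\lambda)$ has an invertible derivative $B_\lambda$ at $\beta_\lambda$, uniformly in $\lambda$. That is, $\sup_{\lambda\in\cI}\|B_\lambda^{-1}\|<\infty$ and $\sup_{\lambda\in\cI}|\mu(\beta_\lambda+u,\lambda)-\mu(\beta_\lambda,\lambda)-B_\lambda u|=o(|u|)$ as $u\to0$.
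\end{itemize}
Then the following hold, with weak convergence in $\ell^\infty(\cI)^{p+1}$.
\begin{enumerate}
\item $\sup_{\lambda\in\cI}|\hat\beta_\lambda-\beta_\lambda|\to0$ almost surely.
\item $Q_n(\beta_\lambda,\lambda)$ converges weakly to a zero-mean Gaussian process with covariance $\Gamma(\lambda,\lambda^*)=E\{\zeta_1(\lambda)\zeta_1(\lambda^*)'\}$.
\item $\sqrt n(\hat\beta_\lambda-\beta_\lambda)$ converges weakly to a zero-mean Gaussian process with covariance $B_\lambda^{-1}\Gamma(\lambda,\lambda^*)(B_{\lambda^*}^{-1})'$.
\end{enumerate}
\end{theorem}

Conditions (i) and (ii) are the first and last conditions listed by BLPJ. Their remaining condition and their bounded parameter region are not needed. Conditions (iii) and (iv) spell out what their theorem presupposes.

The first half of (iii) is equivalent to their equation (3), $E\{W_1I(T_1\le t_0)\}=P(T\le t_0)$, and holds whenever $t_0\le\tau$. It cannot be omitted. If $Z=1$, $C=1$, $t_0=2$ and $T$ is uniform on $(0,2)$, then $\beta_{1/2}=0$ but $\hat\beta_{1/2}\to\log(3/2)$. The second half says exactly that $\zeta_{1i}(\lambda)$ has a finite covariance matrix.

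For finite $\cI$, condition (iv) says only that the matrices $B_\lambda^{-1}$ in the statement exist. For infinite $\cI$, it is the Taylor expansion that ends their Appendix B, read as a statement about processes. It cannot be omitted either. If $Z=1$, $C=t_0=3$ and $T$ is uniform on $(0,1)\cup(2,3)$, the sample median does not converge.

We have corrected three details in the printed formulas. The influence function $IF_i$ of $\hat G$ needs its minus sign, because extra censorings lower $\hat G$. The function $r(u)$ is $P(Y_1>u)$ rather than $P(Y_1\ge u)$, which matters only if $C$ has atoms before $\tau$. The last factor in part 3 is evaluated at $\lambda^*$.

All that we need to know about $\hat G$ is in the next lemma.

\begin{lemma}\label{lem:weights}
Assume (i), and let $T$ have a continuous distribution. There is a constant $c$, depending only on $G(\tau)$, such that the following hold for all $n$.
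\begin{itemize}
\item[(a)] The sum $D_n=\sum_{i=1}^n(\hat W_i-W_i)^2$ satisfies $E D_n^2\le c$.
\item[(b)] Let $f(T,Z)$ be real, square integrable, and almost surely zero on $\{T>\tau\}$. Then $\eta_i(f)$ has mean zero and finite variance, and
\[
E\Big[\sum_{i=1}^n\big\{(\hat W_i-W_i)f_i-\eta_i(f)\big\}\Big]^2\le c\,E\max_{i\le n}f_i^2 .
\]
\end{itemize}
\end{lemma}

Appendix A deduces part 1 of Theorem~\ref{thm:main} from this lemma, and Appendix B deduces parts 2 and 3. Appendix C proves the lemma from first principles.

\section{Conclusions}

The limit theory for quantile regression on inactivity time has two separate parts. One is the familiar argument for quantile regression with known weights. The other is Lemma~\ref{lem:weights}, a finite-sample statement that does not involve the regression model. The lemma should therefore also be useful for other estimators with Kaplan--Meier weights under administrative censoring. Its constant does not depend on the law of $T$, which is why we never assume $P(T>t_0)>0$. The proof does use that all subjects at risk are censored at the same rate, so covariate-dependent censoring would require further work.

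\bigskip
\begin{center}
{\bf Appendix A: Consistency of $\hat\beta_\lambda$}
\end{center}

We quote the Glivenko--Cantelli and Donsker theorems for Vapnik--Chervonenkis classes in the following special case (van der Vaart and Wellner, 1996, Sections 2.4--2.6).

\begin{vc}
Let $(V_i,g_i)$ be independent copies of $(V,g)\in\mathbb R^q\times\mathbb R$. Let $A,A^*$ range over the closed half-spaces of $\mathbb R^q$ and their pairwise symmetric differences, and put $\nu_n(A)=n^{-1/2}\sum_i[g_iI(V_i\in A)-E\{gI(V\in A)\}]$. If $E|g|<\infty$, then $n^{-1/2}\sup_A|\nu_n(A)|\to0$ almost surely. If $Eg^2<\infty$ and $\delta_n\to0$, then
\[
\sup\big\{|\nu_n(A)-\nu_n(A^*)|:\ E\{g^2I(V\in A\triangle A^*)\}\le\delta_n\big\}=o_p(1).
\]
\end{vc}

We apply it with $V=(X,Z)$, taking $g_i$ to be $|\Zt_i|^2$ or a coordinate of $W_i\Zt_i$. Note that $W_i\le1/G(\tau)$. The next lemma will give both consistency and normality of the estimator.

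\begin{lemma}\label{lem:ball}
If $h>0$ and $\theta'Q_n(b_0+h\theta,\lambda)>\epsilon_n$ for all unit vectors $\theta$, then $|\hat\beta_\lambda-b_0|\le h$.
\end{lemma}

\begin{proof}
Otherwise $\hat\beta_\lambda=b_0+t\theta$ for a unit vector $\theta$ and some $t>h$. The convex function $s\mapsto L_n(b_0+s\theta,\lambda)$ has a subgradient greater than $\epsilon_n$ at $h$, so all its subgradients at $t$ exceed $\epsilon_n$. Hence $\hat\beta_\lambda$ is not a minimizer and $|Q_n(\hat\beta_\lambda,\lambda)|>\epsilon_n$, a contradiction.
\end{proof}

Since $E(W_1\mid T_1,Z_1)=I(T_1\le\tau)$, condition (iii) gives $\mu(b,\lambda)=Ef_{b,\lambda}$, and \eqref{eq:model} gives $\mu(\beta_\lambda,\lambda)=0$. By (ii) and dominated convergence, $\mu(\cdot,\lambda)$ is the gradient of the convex function $E[I(T<t_0)\{\rho_\lambda(X-Z'b)-\rho_\lambda(X)\}]$. So $B_\lambda$ is symmetric and nonnegative definite, and by (iv) there is $\kappa>0$ with
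\begin{equation}\label{eq:kappa}
\theta'B_\lambda\theta\ge\kappa\qquad\text{for all }\lambda\in\cI\text{ and }|\theta|=1.
\end{equation}

Let $U_n=Q_n-\sqrt n\,\mu$. With $f=f_{b,\lambda}$,
\begin{equation}\label{eq:split}
U_n(b,\lambda)=n^{-1/2}\sum_i\{W_if_i-\mu(b,\lambda)\}+n^{-1/2}\sum_i(\hat W_i-W_i)f_i .
\end{equation}
For arbitrary vectors $y_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big|n^{-1/2}\sum_i(\hat W_i-W_i)y_i\Big|^2\le D_n\cdot\frac1n\sum_i|y_i|^2 .
\end{equation}
By Lemma~\ref{lem:weights}(a), $\sum_nE(D_n/n)^2<\infty$, so $D_n/n\to0$ almost surely. Apply the half-space theorem and the strong law to the first term of \eqref{eq:split}. Apply \eqref{eq:CS} and $|f_i|\le|\Zt_i|$ to the second. This shows that
\[
\sup_{b,\lambda}|n^{-1/2}Q_n(b,\lambda)-\mu(b,\lambda)|\to0\quad\text{almost surely}.
\]

Fix a small $h>0$. By (iv) and \eqref{eq:kappa}, $\theta'\mu(\beta_\lambda+h\theta,\lambda)\ge\kappa h/2$ for all $\lambda$ and all unit vectors $\theta$. Almost surely, then, for all large $n$ and all such $\lambda$ and $\theta$,
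\[
\theta'Q_n(\beta_\lambda+h\theta,\lambda)\ge\sqrt n\,\kappa h/4>\epsilon_n .
\]
Lemma~\ref{lem:ball} gives $\sup_\lambda|\hat\beta_\lambda-\beta_\lambda|\le h$ for these $n$, which proves part 1.

\bigskip
\begin{center}
{\bf Appendix B: Asymptotic Normality of $Q_n(\beta_\lambda,\lambda)$ and $\hat\beta_\lambda$}
\end{center}

Measure the distance between $(b,\lambda)$ and $(b^*,\lambda^*)$ by $\varrho=E(|\Zt|^2|I_b-I_{b^*}|)+|\lambda-\lambda^*|$. We claim that, for every sequence $\delta_n\to0$,
\begin{equation}\label{eq:equi}
\sup_{\varrho\le\delta_n}|U_n(b,\lambda)-U_n(b^*,\lambda^*)|=o_p(1).
\end{equation}
Each coordinate of the first term of \eqref{eq:split} is a half-space process $\nu_n$ minus $\lambda$ times a single $O_p(1)$ variable, so the half-space theorem covers it. For the second term, use \eqref{eq:CS} with $D_n=O_p(1)$ and
\[
|f_{b,\lambda}-f_{b^*,\lambda^*}|^2\le2|\Zt|^2\big(|I_b-I_{b^*}|+|\lambda-\lambda^*|\big).
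\]
By the first assertion of the half-space theorem, the sample mean of the right side tends to zero uniformly over $\varrho\le\delta_n$. This proves \eqref{eq:equi}.

\medskip\noindent{\it Part 2.}
If $Ef^2<\infty$, then $E\max_{i\le n}f_i^2\le M+nE\{f^2I(f^2>M)\}$ for every $M>0$, so this expectation is $o(n)$. Applying Lemma~\ref{lem:weights}(b) to the coordinates of $f_{\beta_\lambda,\lambda}$ gives, for each fixed $\lambda$,
\[
Q_n(\beta_\lambda,\lambda)=n^{-1/2}\sum_i\zeta_i(\lambda)+o_p(1).
\]
The summands are independent and identically distributed, centered and square integrable. Hence the finite-dimensional distributions have the stated limits.

Given $Z$, the events $\{X\le Z'\beta_\lambda\}$ and $\{X\le Z'\beta_{\lambda^*}\}$ are nested. By \eqref{eq:model}, the distance $\varrho$ between $(\beta_\lambda,\lambda)$ and $(\beta_{\lambda^*},\lambda^*)$ is therefore $(1+E|\Zt|^2)|\lambda-\lambda^*|$. So \eqref{eq:equi} shows that $Q_n(\beta_\lambda,\lambda)=U_n(\beta_\lambda,\lambda)$ is asymptotically uniformly equicontinuous in $\lambda$. On a totally bounded index set, this property and finite-dimensional convergence imply weak convergence to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7). Part 2 follows.

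\medskip\noindent{\it Part 3.}
By (ii), $P(T<t_0,\ X\in dx\mid Z)\le Kt_0\,dx$. The distance $\varrho$ between $(b,\lambda)$ and $(b^*,\lambda)$ is thus at most
\[
E\big[|Z|^2\min\{P(T<t_0\mid Z),\ Kt_0|Z||b-b^*|\}\big],
\]
which tends to zero with $|b-b^*|$ by dominated convergence. So \eqref{eq:equi} and (iv) give
\begin{equation}\label{eq:lin}
Q_n(\beta_\lambda+n^{-1/2}u,\lambda)=Q_n(\beta_\lambda,\lambda)+B_\lambda u+o_p(1),
\end{equation}
uniformly over $\lambda\in\cI$ and over $u$ in any bounded set.

Put $u_n(\lambda)=-B_\lambda^{-1}Q_n(\beta_\lambda,\lambda)$. By part 2 and the bound on $B_\lambda^{-1}$, the process $u_n$ has the weak limit stated in part 3, and $\sup_\lambda|u_n(\lambda)|=O_p(1)$. Fix $h>0$ and take $u=u_n(\lambda)+h\theta$ in \eqref{eq:lin}. Uniformly over $\lambda$ and unit vectors $\theta$,
\[
\theta'Q_n\big(\beta_\lambda+n^{-1/2}u_n(\lambda)+n^{-1/2}h\theta,\ \lambda\big)=h\,\theta'B_\lambda\theta+o_p(1)\ge\kappa h+o_p(1).
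\]
By Lemma~\ref{lem:ball}, $\sup_\lambda|\sqrt n(\hat\beta_\lambda-\beta_\lambda)-u_n(\lambda)|\le h$ with probability tending to one. As $h$ is arbitrary, part 3 follows.

\bigskip
\begin{center}
{\bf Appendix C: Justification for the Weight Bounds}
\end{center}

We prove Lemma~\ref{lem:weights}. The letter $c$ denotes constants that depend only on $G(\tau)$.

\medskip\noindent{\it Step 1: the weights as processes.}
We change the clock so that censoring occurs at unit rate. Let $H=-\log G$, $a=H(\tau)<\infty$ and $H^-(s)=\sup\{t:H(t)\le s\}$. Since $H$ is nondecreasing and left continuous,
\begin{equation}\label{eq:clock}
H^-(s)<t\iff s<H(t).
\end{equation}
We may therefore assume that $C_i=H^-(\xi_i)$, where the $\xi_i$ are independent unit exponential variables, independent of all $(T_j,Z_j)$. Put $\sigma=H(T)$ and $\sigma_i=H(T_i)$, with values in $[0,\infty]$. Subject $i$ is \emph{at risk} at time $s$ if $s<\sigma_i$ and $s\le\xi_i$. It is \emph{censored} at time $\xi_i$ if $\xi_i<\sigma_i$, that is, if $\Delta_i=0$.

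Give subject $i$ two left-continuous weights $w_i(s)$ and $\hat w_i(s)$, $0\le s\le a$. Both start at $1$, drop to $0$ if $i$ is censored, and are constant from $\sigma_i$ on. While $i$ is at risk, $w_i(s)=e^s$. The weights $\hat w_i$ change only at censorings, by Efron's rule: the weight of the censored subject is shared equally among the others at risk, and is discarded if there are none. Almost surely,
\begin{equation}\label{eq:final}
w_i(a)=W_i\quad\text{and}\quad\hat w_i(a)=\hat W_i\qquad\text{whenever }T_i\le\tau.
\end{equation}
Only the second identity, for $\Delta_i=1$, needs checking. The subjects at risk have a common $\hat w$-weight, which is multiplied by $k/(k-1)$ when one of $k$ is censored. By \eqref{eq:clock}, the censorings before $\sigma_i$ are those at original times $u<T_i$. Suppose that $q$ of them occur at $u$, and let $R=\#\{j:Y_j\ge u\}$. Almost surely no $T_j$ equals $u$, so on the new clock they occur one at a time, with $k=R,R-1,\dots,R-q+1$. Their factors multiply to $(1-q/R)^{-1}$, and the product over $u$ is $1/\hat G(T_i)$.

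\medskip\noindent{\it Step 2: a moment inequality.}
Hold all $(T_i,Z_i)$ fixed, and let $E_0$ denote expectation over the $\xi_i$. Let $V(s)$ be a bounded scalar or vector process that starts at $0$, is determined by the censorings before $s$, and between censorings is absolutely continuous with bounded derivative $\dot V$. Let $J_jV(s)$ be the jump that $V$ would make if subject $j$ were censored at $s$. From now on, sums over $j$ run over the subjects at risk. Put
\[
\cL V=\dot V+\sum_jJ_jV,\qquad \cK V=|\cL V|^2+\sum_j|J_jV|^2 .
\]
The density of $\xi_j$ at $s$ equals $P(\xi_j\ge s)$. Integrating first over $\xi_j$, we see that the expected jump caused by $j$ before time $t$ is $\int_0^tE_0\{J_jV(s)I(j\text{ at risk at }s)\}\,ds$. Summing over subjects gives Dynkin's formula, $E_0V(t)=\int_0^tE_0\cL V(s)\,ds$. Expanding the square gives
\begin{equation}\label{eq:square}
J_j|V|^2=2V'J_jV+|J_jV|^2,\qquad
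\big|\cL|V|^2\big|=\Big|2V'\cL V+\sum_j|J_jV|^2\Big|\le|V|^2+\cK V.
\end{equation}
Dynkin's formula for $|V|^2$ and Gronwall's inequality now yield
\begin{equation}\label{eq:moment}
E_0|V(t)|^2\le e^a\int_0^tE_0\,\cK V(s)\,ds,\qquad t\le a.
\end{equation}

\medskip\noindent{\it Step 3: proof of (a).}
Let $d=\hat w-w\in\mathbb R^n$ and $D=|d|^2$. Nothing moves when nobody is at risk, so suppose that $k\ge1$ subjects are at risk at time $s$. Write their common $\hat w$-weight as $v=e^s+x$. Then
\[
kx^2\le D,\qquad v^2\le c(1+D).
\]
Let $\mathbf e_j$ be the $j$th unit vector. Let $\bar{\mathbf e}_j$ be the average of $\mathbf e_l$ over the other subjects $l$ at risk, with $\bar{\mathbf e}_j=0$ if $k=1$. By construction,
\[
\cL w=0,\qquad J_j\hat w=v(\bar{\mathbf e}_j-\mathbf e_j),\qquad J_jd=v\bar{\mathbf e}_j-x\mathbf e_j .
\]
If $k\ge2$, then $\sum_j\bar{\mathbf e}_j=\sum_j\mathbf e_j$, so $\cL d=0$ and $\cK d=kx^2+v^2k/(k-1)$. If $k=1$, then $\cL d=-v\mathbf e_j$ and $\cK d=x^2+v^2$. In both cases
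\[
\cK d\le D+2v^2\le c(1+D),
\]
a bound in which $n$ does not appear. By \eqref{eq:square},
\[
\cK D\le(D+\cK d)^2+8D\,\cK d+2(\cK d)^2\le c(1+D^2).
\]
Applying \eqref{eq:moment} to $V=D$, and then Gronwall's inequality, we obtain
\begin{equation}\label{eq:D}
E_0D(t)^2\le c,\qquad t\le a.
\end{equation}
Subjects with $T_i>\tau$ have $\hat W_i=W_i=0$, so $D_n\le D(a)$ by \eqref{eq:final}. This proves (a).

\medskip\noindent{\it Step 4: $\eta_i(f)$ on the new clock.}
Let $m(s)=E(f\mid\sigma>s)$, with $m(s)=0$ if $P(\sigma>s)=0$. For almost every value of $\sigma_i$, the probability $P(\sigma>s)$ is bounded away from zero on $[0,\sigma_i)$. So $m$ is bounded there, which justifies the uses of Fubini's theorem and of Step 2 below.

For $t\le\tau$ we have, almost surely,
\begin{equation}\label{eq:RR}
\int_{[0,t)}\frac{dM_i^G(u)}{G(u+)}=1-w_i\{H(t)\}.
\end{equation}
Indeed, $\Lambda^G(du)/G(u+)=d(1/G)(u)$, and $G$ is almost surely continuous at $T_i$. So both sides equal $1$ if $C_i<\min(t,T_i)$, and $1-1/G\{\min(t,T_i)\}$ otherwise. Since $r(u)=G(u+)P(T>u)$, the substitution $u=H^-(s)$ and \eqref{eq:clock} give
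\[
\frac{IF_i(t)}{G(t)}=\int_{[0,H(t))}\frac{dw_i(s)}{P(\sigma>s)}.
\]
Insert this in the definition of $\eta_i(f)$, and use $E(W_j\mid T_j,Z_j)=I(T_j\le\tau)$ and Fubini's theorem. The result is
\[
\eta_i(f)=N_i(a),\qquad\text{where}\quad N_i(t)=-\int_{[0,t)}m(s)\,dw_i(s).
\]
Here $\cL N_i=0$ and $\cK N_i\le e^{2a}m(s)^2I(\sigma_i>s)$. Since $m(s)^2P(\sigma>s)\le Ef^2$, Step 2 gives $E\eta_i(f)^2\le cEf^2$ and $E\eta_i(f)=0$.

\medskip\noindent{\it Step 5: proof of (b).}
The sum in (b) is $V(a)$, where $V=\sum_{i=1}^n(d_if_i-N_i)$. Let $F=\max_i|f_i|$. Let $\bar f_j$ be the average of $f_l$ over the other subjects at risk, with $\bar f_j=0$ if $k=1$. The formulas of Step 3 give $|\cL V|\le vF$ and
\[
J_jV=v\bar f_j-xf_j-e^sm=x(\bar f_j-f_j)+e^s(\bar f_j-m).
\]
Therefore
\begin{equation}\label{eq:KV}
\cK V\le c(1+D)F^2+c\sum_j(\bar f_j-m)^2 .
\end{equation}
We now take full expectations. Since $F$ is constant under $E_0$, \eqref{eq:D} bounds the mean of the first term by $cEF^2$.

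For the second term, condition only on the set $\mathcal R$ of subjects at risk at time $s$. Because the $\xi_i$ are independent of the $(T_i,Z_i)$, the values $f_j$, $j\in\mathcal R$, are then independent, each with the law of $f$ given $\sigma>s$. The conditional mean of the sum in \eqref{eq:KV} is thus $\mathrm{var}(f\mid\sigma>s)\,k/(k-1)$ if $k\ge2$, and $m(s)^2$ if $k=1$. Both are at most $2E(f^2\mid\sigma>s)\le2E(F^2\mid\mathcal R)$.

Hence $E\,\cK V(s)\le cEF^2$ for all $s\le a$, and \eqref{eq:moment} gives $EV(a)^2\le cEF^2$. This proves Lemma~\ref{lem:weights} and completes the proof of Theorem~\ref{thm:main}. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Balmert, L. and Jeong, J.-H. (2017). Nonparametric inference on quantile lost lifespan. {\it Biometrics} 73, 252--259.
\item Balmert, L. C., Li, R., Peng, L. and Jeong, J.-H. (2020). Quantile regression on inactivity time. arXiv:2004.06022.
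\item Bang, H. and Tsiatis, A. A. (2000). Estimating medical costs with censored data. {\it Biometrika} 87, 329--343.
\item Bang, H. and Tsiatis, A. A. (2002). Median regression with censored cost data. {\it Biometrics} 58, 643--649.
\item Cs\"org\H{o}, S. and Horv\'ath, L. (1983). The rate of strong uniform consistency for the product-limit estimator. {\it Z. Wahrsch. Verw. Gebiete} 62, 411--426.
\item Efron, B. (1967). The two sample problem with censored data. {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 4, 831--853.
\item Gill, R. D. (1980). {\it Censoring and Stochastic Integrals}. Mathematisch Centrum, Amsterdam.
\item Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, University of Oslo and Yale University.
\item Jure\v{c}kov\'a, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. {\it Ann. Statist.} 5, 464--472.
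\item Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. {\it J. Multivariate Anal.} 100, 1816--1829.
\item Lopez, O. (2008). Single-index regression models with right-censored responses. arXiv:0803.1112.
\item Peng, L. and Fine, J. P. (2009). Competing risks quantile regression. {\it J. Amer. Statist. Assoc.} 104, 1440--1453.
\item Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. {\it J. Amer. Statist. Assoc.} 103, 637--649.
\item Pepe, M. S. (1991). Inference for events with dependent risks in multiple endpoint studies. {\it J. Amer. Statist. Assoc.} 86, 770--778.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. {\it Econometric Theory} 7, 186--199.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In {\it AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser, Boston.
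\item S\'anchez Sellero, C., Gonz\'alez Manteiga, W. and Van Keilegom, I. (2005). Uniform representation of product-limit integrals with applications. {\it Scand. J. Statist.} 32, 563--581.
\item Strawderman, R. L. and Baer, B. R. (2023). On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. arXiv:2301.09020.
\item Stute, W. (1993). Consistent estimation under random censorship when covariables are present. {\it J. Multivariate Anal.} 45, 89--103.
\item Stute, W. (1996). Distributional convergence under random censorship when covariables are present. {\it Scand. J. Statist.} 23, 461--471.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\item Zhou, L. (2006). A simple censored median regression estimator. {\it Statist. Sinica} 16, 1043--1058.
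\end{list}

\end{document}
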